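# Almost the Whole Bag: Subsampling Limits for Subgraph GNNs without Information Sharing

Claude

*Autonomous unpublished manuscript*

## Abstract

A node-marking Subgraph GNN processes $n$ marked copies of an $n$-node graph. HyMN (Southern et al., 2025) keeps only the copies marked at the $T$ most central nodes and adds closed-walk counts as node features. We ask how much better any other selection rule could do in the worst case. We consider networks which, like HyMN, encode each copy independently and pool the results. We prove that every strategy selecting a subset of the bag needs $T\ge n-O(n^{2/3}\log n)$ to retain the separating power of the full bag. This holds even if the strategy has unlimited computation and the network receives closed-walk counts of all lengths. For every $\varepsilon>0$, a budget of $(1-\varepsilon)n$ is needed already on large connected graphs whose maximum degree depends only on $\varepsilon$. For HyMN's own rule, with tied nodes marked together, we find the exact threshold when $n\ge320$: $T=n-3$ always suffices, whereas $T=n-4$ fails on a pair of graphs that a single mark separates.

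## 1 Introduction

Message Passing Neural Networks (MPNNs) separate no more graphs than the 1-WL test (Xu et al., 2019; Morris et al., 2019). Subgraph GNNs go further by running an MPNN on a bag of copies of the input, each with one marked node. This multiplies the cost by $n$, so several methods keep only a few copies, chosen at random (Bevilacqua et al., 2022) or by a learned policy (Qian et al., 2022; Kong et al., 2023; Bevilacqua et al., 2024).

HyMN (Southern et al., 2025) marks the nodes of highest Subgraph Centrality (Estrada and Rodríguez-Velázquez, 2005). It also supplies the closed-walk counts behind this score as Centrality-based Structural Encodings (CSEs). With one or two marks it often matches the full bag on benchmarks. Its authors show that sampled marks and CSEs can each separate graphs that the other cannot, and they leave open how close their sampling strategy is to optimal.

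One might hope that the right marks, together with CSEs, recover all of the full bag's power at a fraction of its cost. No single pair of graphs can refute this. If two full bags differ, a strategy tailored to that pair separates them with one mark. A strategy can also compute any property of the input and signal it through its choice of nodes. A lower bound for all strategies has to survive both effects.

**Our approach.** We build graphs in which almost every node holds a short record. Marking a node reveals its own record and no other, and closed walks reveal none. These nodes are the cells of a Latin square. A record consists of hidden names of the cell's row, column and symbol. We then show that the partial lists of records are too few to identify the complete lists.

Our **contributions** concern networks without information sharing between subgraphs.

1. Every sampling strategy that retains the separating power of the full bag needs $n-O(n^{2/3}\log n)$ subgraphs in the worst case, with or without CSEs. The optimal budget is therefore $(1-o(1))n$.
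2. A budget of $(1-\varepsilon)n$ is needed even on connected graphs of maximum degree $\Delta(\varepsilon)$. Both results follow from an exponential bound on the probability of identifying the input, which also covers randomized strategies.
3. With ties marked together, HyMN can safely omit three nodes. For every $n\ge320$, it cannot safely omit four.

## 2 Related Work

**Expressive power of the full bag.** Frasca et al. (2022) and Zhang et al. (2023) chart the power of node-based Subgraph GNNs. Independent processing of all marked copies corresponds to an invariant studied by Rattan and Seppelt (2023). They and Arvind et al. (2024) compare it with spectral and walk-based invariants.

**Lower bounds for small bags.** Two earlier results are closest to ours. Bevilacqua et al. (2024) take unions of $\ell$ non-isomorphic circulant graphs of equal size and show that identification needs a mark in each component. In terms of the total number $n$ of nodes, $\ell\le\sqrt n$. Southern et al. (2025, Theorem 4.2 and its proof) give pairs on $7T$ nodes that defeat top-$T$ centrality marking. Their statement concerns any Subgraph GNN, but only that one strategy, and CSEs separate the pairs. For independent processing, we raise these bounds to $(1-o(1))n$, for all strategies and in the presence of CSEs.

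In graph reconstruction, Ivanov (2026) finds non-isomorphic pairs sharing a fraction arbitrarily close to one of their vertex-deleted subgraphs. As noted above, large overlap within a pair does not by itself constrain an arbitrary strategy.

**Gadgets.** We use the parity gadgets of Cai, Fürer and Immerman (1992). Concealing information until a node is individualized is an idea used by Anders, Brachter and Schweitzer (2021). Here the information must also be hidden from closed walks, and the concealing machinery may occupy only $o(n)$ nodes.

**Latin squares.** All cells of all Latin squares of a given order look alike to 1-WL after one mark. This is the classical strong regularity of Latin square graphs (Bose, 1963). Ghandehari, Hatami and Mahmoodian (2005) count partial Latin squares to show that some square of order $q$ needs $q^2-(e+o(1))q^{5/3}$ entries to be specified. Our final count follows their idea. We apply it to coarsened squares, which reduces the deficit to $O(q^{4/3}\log q)$. For this we use a case of Hilton's (1980) amalgamation theorem and a counting argument of Schrijver (1983), and we include proofs of both.

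## 3 Subsampling with an Arbitrary Strategy

### 3.1 Problem Setting

Graphs are finite, simple and undirected, with node set $V$ and adjacency matrix $A$. Logarithms are in base two. The *color* of a node is the sequence of its 1-WL colors over all rounds. For node features $X$, let $\mathrm{WL}(G,X)$ be the multiset of colors. A graph is *featureless* if $X$ is constant.

For $K\in\{0,1,\dots,\infty\}$, the CSE of order $K$ is
$$C^K_v=\big((A^\ell)_{vv}/\ell!\big)_{0\le\ell\le K}.$$
Thus $K=0$ amounts to using no encoding. Write $\oplus$ for concatenation of features and $e_v$ for the indicator of $v$. The *type* of a node $v$ and the *view* of a set $S\subseteq V$ are
$$\tau_K(G,v)=\mathrm{WL}(G,X\oplus C^K\oplus e_v),$$
$$\mathcal V_K(G,S)=\Big(\mathrm{WL}(G,X\oplus C^K),\ \{\!\{\tau_K(G,v):v\in S\}\!\}\Big).$$

Consider a network that applies an MPNN separately to the unmarked graph and to the copies marked in $S$, reads out each copy, and pools the results in a permutation-invariant way. Its output is a function of the view, whatever its width and depth. This covers DS-GNNs (Bevilacqua et al., 2022) and the reference architecture of HyMN. Conversely, on a finite set of inputs, some such network separates all distinct views (Xu et al., 2019; Bevilacqua et al., 2022).

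A *sampling strategy with budget $T$* assigns to each graph a set $\sigma(G)$ of at most $T$ nodes. It may be randomized, and it need not be efficient or equivariant.

**Goal.** Call a deterministic strategy *lossless* on a class of graphs if, for some $K$, all $G,G'$ in the class satisfy
$$\mathcal V_0(G,V)\ne\mathcal V_0(G',V')\ \Longrightarrow\ \mathcal V_K(G,\sigma(G))\ne\mathcal V_K(G',\sigma(G')).$$
This definition favors the subsampled model, which receives CSEs while the full bag does not. We seek the least budget $T^*(n)$ of a strategy that is lossless on $n$-node graphs. Marking every node shows $T^*(n)\le n$.

### 3.2 Almost Every Subgraph Is Needed

**Theorem 3.1.** *There is an absolute constant $C$ with the following property. Let $n\ge C$, let $q_0$ be a power of two with $16\le q_0\le\sqrt n$, and put $r=Cn\,q_0^{-2/3}\log q_0$. There are a family $\mathcal F$ of connected featureless $n$-node graphs and a distribution on $\mathcal F$ such that:*

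*(a) Each graph has maximum degree at most $Cq_0\log q_0$ and at most $Cn\log q_0$ edges.*

*(b) The full-bag views $\mathcal V_0(G,V)$, for $G\in\mathcal F$, are pairwise distinct.*

*(c) For every $K$, every strategy $\sigma$ with budget $T$, and every function $\Phi$,*
$$\Pr\big[\Phi(\mathcal V_K(G,\sigma(G)))=G\big]\le 2^{\,r-(n-T)}.$$

By (b), a lossless strategy admits a decoder $\Phi$ that is always correct on $\mathcal F$. Then (c) forces $T\ge n-r$. Taking $q_0$ as large as allowed, or as a large constant, gives the following.

**Corollary 3.2.** *We have*
$$n-O(n^{2/3}\log n)\ \le\ T^*(n)\ \le\ n.$$
*Moreover, for every $\varepsilon>0$ there is a $\Delta$ such that, for all large $n$, every strategy that is lossless on connected $n$-node graphs of maximum degree at most $\Delta$ has budget at least $(1-\varepsilon)n$.*

We now give the construction and the three propositions behind Theorem 3.1. Proofs are in Appendix B.

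### 3.3 Hiding a Record behind Each Node

**Names.** Let $q\ge16$ be a power of two, and let $F=\mathbb F_2^{\log q}$ with its standard bilinear form. Let $s$ be the largest power of two with $2s^3\le q$, and put $k=q/s$ and $\kappa=\log k$. Then
$$8\le k=O(q^{2/3}),\qquad \mu:=s^2/k\le\tfrac12. \tag{1}$$
The *name* $\nu(y)\in\mathbb F_2^\kappa$ of $y\in F$ consists of its first $\kappa$ bits. We will read each bit as a sum of four linear forms, in a way that treats all nonzero forms alike.

**Lemma 3.3.** *For every nonzero $\lambda\in F$ there is a list of $2(q-1)$ four-element subsets of $F\setminus\{0\}$, each with sum $\lambda$, in which every nonzero vector occurs exactly eight times.*

For $t\in[\kappa]$, fix such a list $\mathcal Q_t$ for the $t$-th standard basis vector $\lambda_t$.

**Units.** A Latin square is a set $L\subseteq F^3$ in which any two coordinates take each pair of values exactly once. The *unit* of order $q$ built from $L$ consists of the following nodes.

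- For each direction $i\in\{1,2,3\}$ there is a copy $Y_i$ of $F$. Its nodes are *symbols*.
- Each $x\in L$ is a *cell*, adjacent to the three symbols $x_i\in Y_i$.
- For each $i$, each $t\in[\kappa]$ and each entry $Q$ of $\mathcal Q_t$, there is a separate *gadget* of 16 nodes. It has eight *literals* $(\alpha,\epsilon)\in Q\times\mathbb F_2$, and $(\alpha,\epsilon)$ is adjacent to all $y\in Y_i$ with $\langle\alpha,y\rangle=\epsilon$. It also has eight *checks*, the even-weight vectors $z\in\mathbb F_2^Q$. The check $z$ is adjacent to the four literals $(\alpha,z_\alpha)$ of its gadget.
- For each $(i,t)$ there is a *hub*, adjacent to all checks with that $(i,t)$.

A unit has $q^2$ cells and only $O(q\log q)$ other nodes.

**Graphs.** Fix a nonempty sequence of orders $q_1,q_2,\dots$ and a positive number of padding nodes. Choose a Latin square for each order and form its unit. Then join all hubs, in a fixed order and followed by the padding nodes, into one path called the *spine*.

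The *role* of a node in unit $j$ is $(\text{cell},j)$, $(\text{symbol},j,i)$, $(\text{literal},j,i,t)$ or $(\text{check},j,i,t)$. Each spine node has a role of its own. In the next two propositions only the Latin squares vary, so the non-cell nodes are common to all the graphs.

**Closed walks see only roles.** The gadgets encode names through relations among four linear forms. These relations do not affect closed-walk counts.

**Proposition 3.4.** *For every $\ell$, the number $(A^\ell)_{vv}$ depends only on the role of $v$. In particular, it does not depend on the Latin squares.*

**A mark reveals one record.** The *record* of a cell $x$ in unit $j$ is $(j,\nu(x_1),\nu(x_2),\nu(x_3))$.

**Proposition 3.5.**

*(a) For a cell $x$, the type $\tau_\infty(G,x)$ depends only on the record of $x$.*

*(b) For any other node $v$, the type $\tau_\infty(G,v)$ does not depend on the Latin squares. Neither does $\mathrm{WL}(G,C^\infty)$.*

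*(c) The type $\tau_0(G,v)$ determines whether $v$ is a cell and, if so, its record.*

**Many lists of records occur.** The *table* of a Latin square is the $k\times k\times k$ array $M$ in which $M(a,b,c)$ counts the cells with names $(a,b,c)$. Call an array of nonnegative integers *balanced* if each of its $3k^2$ axis-parallel lines sums to $s^2$.

**Proposition 3.6.**

*(a) Every balanced array is the table of a Latin square.*

*(b) An array of independent Poisson variables of mean $\mu$ is balanced with probability at least $q^{-3k^2}$.*

**Discussion.** The full bag sees the tables. A sampled bag sees only entrywise smaller arrays, together with the set of marked non-cell nodes. Since $\mu\le1/2$, removing one record at least doubles the Poisson probability of an array. Probabilities sum to one, so many tables must collide once enough records are removed. The name length is chosen so that $\mu\le1/2$ while there are only $O(q^{4/3})$ line constraints.

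## 4 The Exact Limit of Centrality-Based Marking

HyMN scores a node by $\sum_{\ell\le K}(A^\ell)_{vv}/\ell!$, which is the Subgraph Centrality when $K=\infty$. For $1\le T\le n$, let $S_{K,T}(G)$ consist of the nodes whose score is at least the $T$-th largest. Tied nodes are thus marked together, one of the options suggested by Southern et al. (2025). Proofs are in Appendix C.

**Three nodes can be omitted.**

**Theorem 4.1.** *For $n$-node graphs, every $K$ and every $T\ge n-3$, the view $\mathcal V_K(G,S_{K,T}(G))$ determines the full-bag view $\mathcal V_K(G,V)$.*

An omitted color class either consists of interchangeable nodes, or each of its nodes is singled out by some marked node. Because of ties, $S_{K,T}(G)$ may have more than $T$ elements, so this does not bound $T^*(n)$.

**Four nodes cannot be omitted.**

**Theorem 4.2.** *For every $n\ge320$ there are connected featureless $n$-node graphs $G_0,G_1$ such that, for all $2\le K\le\infty$:*

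*(a) $\mathcal V_K(G_0,S_{K,T}(G_0))=\mathcal V_K(G_1,S_{K,T}(G_1))$ for every $T\le n-4$.*

*(b) If $x_0$ and $x_1$ are any lowest-scoring nodes of $G_0$ and $G_1$, then $\tau_0(G_0,x_0)\ne\tau_0(G_1,x_1)$. The full-bag views with $K=0$ also differ.*

The graphs differ in one parity constraint on three hidden bits. Only the four nodes of that constraint reveal all three bits, and we make them the least central nodes. Together, the two theorems show that $n-3$ is exactly the least $T$ at which HyMN retains the power of the full bag.

## 5 Conclusions

For Subgraph GNNs that process marked copies independently, the worst-case bag size needed for full separating power is $(1-o(1))n$. Replacing centrality by any other selection rule saves at most $O(n^{2/3}\log n)$ subgraphs, even with CSEs of unlimited order. Guarantees for small bags must therefore restrict the graphs or the task, or use a different architecture.

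**Limitations and future work.** Our bounds concern worst-case graph separation and do not conflict with HyMN's benchmark results. Strategies select sets, so repeated marks and the order of selection are not available to the network. The graphs of Theorem 4.2 are dense. We do not determine $n-T^*(n)$, or even whether it is positive.

Our hard family does not give a comparable bound for networks that share information across subgraphs, such as DSS-GNNs. There it suffices to mark the symbols. Each symbol learns its name in its own subgraph and passes it to its other copies, and the cells then read their records. For $q_0=\Theta(\sqrt n)$ this takes $O(\sqrt n)$ marks, against $(1-o(1))n$ without sharing. The optimal worst-case budget with sharing is a natural next question.

## Appendix A: Outline and Standard Facts

Appendix B proves the results of Section 3, and Appendix C those of Section 4. Both use three standard facts.

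Call a labeling of the nodes *equitable* if the label of a node determines its features, including any mark, and its number of neighbors of each label. These data and the class sizes are the *parameters* of the labeling.

**(F1)** The parameters of an equitable labeling determine $\mathrm{WL}(G,X)$. This follows by induction on the rounds.

**(F2)** The color of a node determines its features and the multiset of its neighbors' colors. So the colors form an equitable labeling whose parameters can be read from $\mathrm{WL}(G,X)$. If new features are computed from the colors by a fixed rule, then the new colors are a fixed function of the old ones.

**(F3)** Suppose $\mathbb R^V$ is an orthogonal sum of $A$-invariant subspaces $E$, with orthogonal projections $P_E$. Then
$$(A^\ell)_{vv}=\sum_E\langle P_Ee_v,\,A^\ell P_Ee_v\rangle.$$
Suppose further that some $E$ is spanned by $\{0,\pm1\}$-vectors with disjoint supports. Its term is $\langle f,A^\ell f\rangle/\|f\|^4$ if $v$ lies in the support of the spanning vector $f$, and zero if $v$ lies in none.

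## Appendix B: Claims and Proofs for Section 3

### B.1 Proof of Lemma 3.3

For $b\ne0$, let $P_b$ be the set of the $q/2-1$ pairs $\{u,u+b\}$ that avoid $0$. These pairs partition $F\setminus\{0,b\}$.

Let $b\notin\{0,\lambda\}$. A pair in $P_b$ meets at most two pairs in $P_{b+\lambda}$, and conversely. Since $q/2-1\ge7$, Hall's theorem gives a perfect matching between $P_b$ and $P_{b+\lambda}$ in which matched pairs are disjoint. Their unions are $q/2-1$ four-element sets with sum $\lambda$. These cover $b$ and $b+\lambda$ once, and every other nonzero vector twice.

Choose $b_1,b_2,b_3$ so that $b_1,b_2,b_3,\lambda$ are linearly independent, and put $b_4=b_1+b_2+b_3+\lambda$. Take the sets above for each of $b_1,\dots,b_4$, and add
$$\{b_1,b_2,b_3,b_4\},\qquad\{b_1+\lambda,\,b_2+\lambda,\,b_3+\lambda,\,b_4+\lambda\}.$$
Both have sum $\lambda$, and they supply exactly the missing occurrences. The list has $4(q/2-1)+2=2(q-1)$ entries. ∎

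### B.2 Proof of Proposition 3.4

We apply (F3) with four kinds of subspace.

**Step 1: role indicators.** A cell has one neighbor in each $Y_i$. A symbol is adjacent to $q$ cells and, for each $t$, to $8(q-1)$ literals. A literal is adjacent to $q/2$ symbols and four checks. A check is adjacent to four literals and its hub. Spine nodes are alone in their roles.

Thus the roles are equitable in the featureless graph, with parameters independent of the squares. Their indicators span an invariant space $E_0$, whose term in (F3) depends only on the role of $v$.

**Step 2: one space for each linear form.** Fix a unit, a direction $i$ and a nonzero $\alpha\in F$. Define the following vectors, each zero outside the stated set:

- $f^{\rm cell}(x)=(-1)^{\langle\alpha,x_i\rangle}$ on the cells of the unit;
- $f^{\rm sym}(y)=(-1)^{\langle\alpha,y\rangle}$ on $Y_i$;
- for each of the $8\kappa$ gadgets $Q$ of direction $i$ that contain $\alpha$, the vector $f^Q(\alpha,\epsilon)=(-1)^\epsilon$ on its two $\alpha$-literals, and the vector $g^Q(z)=(-1)^{z_\alpha}$ on its eight checks.

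Three kinds of pairs are uniformly distributed: two coordinates of a random cell, two distinct nonzero linear forms of a random symbol, and two coordinates of a random check. The resulting cancellations give
$$Af^{\rm cell}=qf^{\rm sym},\qquad Af^{\rm sym}=f^{\rm cell}+\frac q2\sum_Qf^Q,$$
$$Af^Q=f^{\rm sym}+g^Q,\qquad Ag^Q=4f^Q.$$
So these vectors, which have disjoint supports, span an invariant space $E_{i,\alpha}$. The same uniformity makes these spaces orthogonal to each other and to $E_0$.

The displayed equations and the norms of the vectors depend only on $q$, and they are symmetric in the $8\kappa$ gadgets. A cell meets the supports of $3(q-1)$ of these spaces, a symbol $q-1$, a literal one, and a check four. Their total contribution therefore depends only on the role.

**Step 3: differences between gadgets.** Fix a unit and a pair $(i,t)$. Let $w$ assign real weights with sum zero to the $2(q-1)$ corresponding gadgets. Let $u_w$ equal $w(Q)$ on the literals of each gadget $Q$, and let $u'_w$ equal $w(Q)$ on its checks. Then $Au_w=4u'_w$ and $Au'_w=4u_w$.

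These vectors span an invariant space $E'_{i,t}$. The spaces $E'_{i,t}$ are orthogonal to each other and to those above. If $v$ is a literal or check of gadget $Q$, then $e_v$ projects to $u_w$ or $u'_w$, respectively, where
$$w=\tfrac18\Big(\mathbf 1_Q-\tfrac1{2(q-1)}\Big).$$
The norm of $w$ does not depend on $Q$. So this term also depends only on the role.

**Step 4: the remainder.** The sum of the spaces above contains:

- every vector supported on symbols and spine nodes;
- every function of a single coordinate on the cells of a unit;
- the indicator of any set of literals in a gadget that has exactly one literal for each $\alpha\in Q$;
- the indicator of the checks with $z_\alpha=\epsilon$ in any gadget.

Every column of $A$ is a sum of such vectors. The orthogonal complement therefore lies in $\ker A$ and contributes nothing for $\ell\ge1$. The case $\ell=0$ is trivial. ∎

### B.3 Proof of Proposition 3.5

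By Proposition 3.4, the CSEs are a fixed function of the roles. For (a) and (b) it thus suffices, by (F1), to give suitable equitable labelings that refine the roles and isolate the marked node.

**(a)** Let $x$ be the marked cell. Label each node by its role, and within the unit of $x$ add the following information.

- For a cell $x'$, add the set $\{i:x'_i=x_i\}$. It is empty or a singleton unless $x'=x$.
- For a symbol $y\in Y_i$, add whether $y=x_i$.
- For a literal $(\alpha,\epsilon)$ of direction $i$, add whether it is *true*, meaning $\epsilon=\langle\alpha,x_i\rangle$.
- For a check, add its number of false literal neighbors.

Consider a gadget $Q$ with indices $(i,t)$, and put $b=\langle\lambda_t,x_i\rangle$. For each of its checks $z$,
$$\sum_{\alpha\in Q}\big(z_\alpha+\langle\alpha,x_i\rangle\big)=b.$$
Hence the map sending $z$ to the set of $\alpha$ with $(\alpha,z_\alpha)$ false is a bijection onto the subsets of $Q$ whose size has parity $b$. We can now list all neighbor counts.

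- The label of a cell determines the labels of its three symbols.
- The symbol $x_i$ is adjacent to $x$, to $q-1$ cells labeled $\{i\}$ and, for each $t$, to $8(q-1)$ true literals.
- A symbol $y\in Y_i\setminus\{x_i\}$ is adjacent to one cell labeled $\{i'\}$ for each $i'\ne i$, and to $q-2$ cells labeled $\emptyset$. Exactly $q/2-1$ nonzero forms vanish on $y+x_i$. By Lemma 3.3, $y$ therefore has $8(q/2-1)$ true and $4q$ false literal neighbors for each $t$.
- A true literal is adjacent to $x_i$ and to $q/2-1$ other symbols. Its checks correspond to the subsets of parity $b$ that omit its $\alpha$.
- A false literal is adjacent to $q/2$ symbols other than $x_i$. Its checks correspond to the subsets of parity $b$ that contain its $\alpha$.
- A check labeled $m$ is adjacent to $m$ false literals, $4-m$ true literals and its hub.
- The hub is adjacent to its spine neighbors and to $2(q-1)\binom4m$ checks labeled $m$, for each $m\equiv b\pmod 2$.

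All other nodes keep their role counts. So the labeling is equitable. The counts and class sizes depend only on the unit and the bits $\langle\lambda_t,x_i\rangle$, that is, on the record of $x$.

**(b)** For the unmarked graph, or a marked spine node, use the roles themselves. Otherwise $v$ is a symbol, literal or check of some direction $i$ in some unit. Give every symbol, literal and check of that direction and unit its own label. Label each cell of the unit by its $i$-th coordinate, and all remaining nodes by their roles.

A cell labeled $y$ is adjacent to $y\in Y_i$ and to one symbol in each other direction. The symbol $y\in Y_i$ is adjacent to all $q$ cells labeled $y$. A symbol in another direction is adjacent to exactly one cell of each label. Edges not incident to cells do not depend on the squares, and they satisfy the equitability condition because each class is a singleton or a whole role, and different directions are joined only through cells and hubs. So the labeling is equitable, with parameters independent of the squares.

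**(c)** We first show that colors determine roles without CSEs. The cells are the nodes of degree three, and the checks are those of degree five. Symbols are the neighbors of cells, and literals are the other neighbors of symbols. The remaining nodes form the spine.

The last padding node is the only node of degree one, so distance from it along the spine identifies every spine node. The indices of a check follow from its hub, those of a literal from its checks, those of a symbol from its literals, and the unit of a cell from its symbols. By (F2), each step is a function of the colors.

Now mark a cell $x$. The true literals are exactly the literals at distance two from $x$. By the bijection in (a), $\langle\lambda_t,x_i\rangle=0$ if and only if some check with indices $(i,t)$ has four true literal neighbors. So $\tau_0(G,x)$ determines every bit of the record. ∎

### B.4 Proof of Proposition 3.6

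A *halving* of a multigraph is a 2-coloring of its edges in which each node meets equally many edges of both colors. The following is Schrijver's (1983) bound on Eulerian orientations, in bipartite form.

**Lemma B.1.** *In a bipartite multigraph with positive even degrees $d_v$, a uniformly random edge 2-coloring is a halving with probability at least $\prod_v(2d_v)^{-1/2}$.*

*Proof.* Pair up the edges at every node. There are $\prod_v d_v!/\big(2^{d_v/2}(d_v/2)!\big)$ ways to do so. Each choice splits the edges into closed trails, which have even length. Coloring each trail alternately gives a halving in which paired edges differ.

A given halving is compatible with exactly $\prod_v(d_v/2)!$ choices. So there are at least $\prod_v\binom{d_v}{d_v/2}2^{-d_v/2}$ halvings among the $\prod_v2^{d_v/2}$ colorings. Finally, $\binom d{d/2}2^{-d}\ge(2d)^{-1/2}$ for even $d\ge2$. ∎

**Proof of (a).** This is a case of Hilton's (1980) theorem. Regard a balanced array as a multiset of $q^2$ triples in $B_1\times B_2\times B_3$, where initially $B_i=\mathbb F_2^\kappa$. Every two coordinates are uniformly distributed. We append bits while preserving this property.

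Suppose $|B_1|<q$. For each $a\in B_1$, the triples starting with $a$ form a bipartite multigraph on $B_2\sqcup B_3$. Its degrees are $q^2/(|B_1||B_2|)$ and $q^2/(|B_1||B_3|)$, which are powers of two greater than one. Take a halving of each such multigraph, and append the color of each triple to its first coordinate. This doubles $B_1$ and preserves uniformity.

Repeat in all three coordinates until every $B_i$ equals $F$. Each pair of values then occurs exactly once. The result is a Latin square with the required table.

**Proof of (b).** The $k^2$ line sums $\sum_cM(a,b,c)$ are independent Poisson variables of mean $s^2$. Since $m!\le e\sqrt m\,(m/e)^m$, each equals $s^2$ with probability at least $1/(es)\ge1/q$.

Condition on all of them being $s^2$. The array can then be generated as follows. Take the bipartite multigraph on $k+k$ nodes with $s^2$ parallel edges for each $(a,b)$, and give each edge an independent uniform value $c\in\mathbb F_2^\kappa$. The array is balanced if the edges of each value form an $s^2$-regular multigraph.

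Reveal the values one bit at a time. It suffices that, for each of the $k-1$ prefixes of length less than $\kappa$, the next bit is a halving of the edges with that prefix. If earlier steps succeeded, these edges form a regular multigraph on $2k$ nodes, of even degree $d$ with $2d\le2ks^2\le q^2$. By Lemma B.1 the step succeeds with probability at least $q^{-2k}$. The total probability is at least $q^{-k^2}q^{-2k(k-1)}\ge q^{-3k^2}$. ∎

### B.5 Proof of Theorem 3.1

**Step 1: the family.** Take as many units of order $q_0$ as fit into $n-1$ nodes. Fill the remainder greedily with units of orders $q_0/2,q_0/4,\dots,16$, and pad to $n$ nodes. A unit of order $q$ has $\Theta(q^2)$ nodes. So there are at most $n/q_0^2$ units of order $q_0$, $O(1)$ units of each smaller order, and $O(1)$ padding nodes. For large $C$ there is at least one unit.

For each tuple $M=(M_j)_j$ of balanced arrays, one per unit, fix Latin squares with these tables by Proposition 3.6(a). Let $G_M$ be the resulting graph, and let $\mathcal F$ be the set of all $G_M$.

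These graphs are connected. A unit of order $q$ has maximum degree $O(q\log q)$ and $O(q^2\log q)$ edges, which gives (a). By Proposition 3.5(c), $\mathcal V_0(G_M,V)$ determines $M$, which gives (b).

**Step 2: the distribution.** Let $k_j,\mu_j$ be the parameters of unit $j$. Let $p$ be the distribution on tuples of arrays with independent Poisson entries, of mean $\mu_j$ in unit $j$. Draw $M$ from $p$ conditioned on all arrays being balanced. By Proposition 3.6(b), this event has probability
$$Z\ge\prod_jq_j^{-3k_j^2}.$$

**Step 3: what a sample reveals.** By averaging over its randomness, we may assume that $\sigma$ is deterministic. Let $N$ be the total number of cells. On input $G_M$, let $B$ be the set of selected non-cell nodes, and let $M'$ count the selected cells by record.

By Proposition 3.5(a) and (b), the pair $(B,M')$ determines the view for $K=\infty$, and hence for every $K$. So the map $M\mapsto(B,M')$ is injective on the set $\mathcal S$ of tuples for which $\Phi$ answers correctly.

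We have $M'\le M$ entrywise. The entries of $M$ sum to $N$, and those of $M'$ sum to at most $T$. By (1),
$$\frac{p(M)}{p(M')}=\prod_{j,a,b,c}\mu_j^{\,M_j(a,b,c)-M'_j(a,b,c)}\,\frac{M'_j(a,b,c)!}{M_j(a,b,c)!}\le2^{T-N}.$$
There are $2^{n-N}$ possible sets $B$, and $\sum_{M'}p(M')=1$. Therefore
$$\Pr[\Phi\text{ is correct}]=\frac1Z\sum_{M\in\mathcal S}p(M)\le\frac{2^{n-N}\,2^{T-N}}Z\le2^{\,r'-(n-T)},$$
where
$$r'=2(n-N)+3\sum_jk_j^2\log q_j.$$

**Step 4: the deficit.** By (1), a unit of order $q$ contributes $O(q^{4/3}\log q)$ to $r'$. The contributions of the smaller orders are bounded by a geometric series. Since $q_0^2\le n$,
$$r'=O\Big(\Big(\frac n{q_0^2}+1\Big)q_0^{4/3}\log q_0\Big)=O\big(n\,q_0^{-2/3}\log q_0\big).$$
This proves (c). ∎

## Appendix C: Claims and Proofs for Section 4

### C.1 Proof of Theorem 4.1

In this proof, a *class* is a color class of the unmarked graph with features $X\oplus C^K$. The score is a function of $C^K$. So the omitted nodes form a union of classes, of total size at most three.

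By (F2), the view gives the sizes, features and neighbor counts of all classes, and the type of a node determines its class. We therefore know which classes are omitted, and the multiset of types in each marked class. It remains to recover the types in an omitted class $U$. The neighbor counts tell us which of two cases holds.

**Case 1: every node outside $U$ is adjacent to all or none of $U$.** The graph induced on $U$ is regular and has at most three nodes, so it is complete or empty. Splitting any $v\in U$ from its class then gives an equitable labeling of the graph marked at $v$. Its parameters follow from those of the unmarked graph. By (F1), they determine $\tau_K(G,v)$.

**Case 2: the nodes of another class $D$ have $d$ neighbors in $U$, with $0<d<|U|$.** Then $|U|\ge2$. Also $|D|\ge2$, since a singleton class is adjacent to all or none of $U$. Hence $|U|+|D|>3$, and $D$ is marked.

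Since $|U|\le3$, we have $d=1$ or $d=|U|-1$. For $z\in D$, let $\varphi(z)$ be its only neighbor in $U$ if $d=1$, and its only non-neighbor in $U$ otherwise. When $z$ is marked, this rule identifies $\varphi(z)$ from the colors. By (F2), $\tau_K(G,z)$ determines $\tau_K(G,\varphi(z))$.

All nodes of $U$ have equally many neighbors in $D$, so each has exactly $|D|/|U|$ preimages under $\varphi$. Converting the types of $D$ and dividing multiplicities by $|D|/|U|$ gives the types of $U$. ∎

### C.2 Proof of Theorem 4.2

**Construction.** A *variable* $p$ is a pair of nodes $p^0,p^1$. A *link* $p+p'=\delta$ joins $p^\epsilon$ to $(p')^{\epsilon+\delta}$ for both $\epsilon\in\mathbb F_2$. A *gate* $p_1+p_2+p_3=\delta$ adds one node for each of the four solutions $z\in\mathbb F_2^3$, adjacent to $p_1^{z_1},p_2^{z_2},p_3^{z_3}$.

For $i\in\{1,2,3\}$, *block* $i$ has variables $r_{i,a}$ and $c_{i,b}$ for $a,b\in\mathbb F_2^2$. It has 16 links and one gate:
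$$r_{i,a}+c_{i,b}=\langle a,b\rangle,\qquad\sum_{a\ne0}r_{i,a}=0.$$
The graph $G_\theta$, for $\theta\in\mathbb F_2$, has the three blocks and the *final gate*
$$r_{1,0}+r_{2,0}+r_{3,0}=\theta.$$
This accounts for 64 nodes. Add a clique on $n-64$ ordered nodes. Number the 24 variables and three block gates by $\rho=1,\dots,27$. Join the nodes of number $\rho$ to all clique nodes except the first $8\rho$. The four *final nodes*, those of the final gate, have no clique neighbors.

Both graphs are connected, and they coincide outside the final nodes. The *roles* are the variables, the gates and the individual clique nodes. They are equitable, with parameters independent of $\theta$.

**Step 1: closed walks see only roles.** Each $r_{i,a}$ lies in exactly one gate. Define three vectors with disjoint supports:

- $f(r_{i,a}^\epsilon)=(-1)^\epsilon$ on that variable;
- $f'(c_{i,b}^\epsilon)=(-1)^{\epsilon+\langle a,b\rangle}$ on the eight $c$-nodes of block $i$;
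- $g$ on that gate, equal to $(-1)^\epsilon$ at the neighbors of $r_{i,a}^\epsilon$.

Orthogonality of the characters of $\mathbb F_2^2$ gives
$$Af=f'+g,\qquad Af'=4f,\qquad Ag=2f.$$
The twelve choices of $(i,a)$ give invariant spaces that are orthogonal to each other and to the role indicators. Together with those indicators they span $\mathbb R^V$, since $12\cdot3+28=64$. By (F3), $(A^\ell)_{vv}$ depends only on the role of $v$, and not on $\theta$.

**Step 2: non-final marks do not reveal $\theta$.** Let $v$ lie in block $i$. If $v$ is a clique node, take $i=1$. Give each node of block $i$ and each clique node its own label. Label each final node $z$ by $z_i$, and all other nodes by their roles.

A final node labeled $\epsilon$ is adjacent to $r_{i,0}^\epsilon$ and to one node of each $r_{i',0}$ with $i'\ne i$. Each node of such an $r_{i',0}$ is adjacent to one final node of each label. So the labeling is equitable, with parameters independent of $\theta$. By Step 1 and (F1), $\tau_K(G_0,v)=\tau_K(G_1,v)$ for every $K$. The same labeling shows that the unmarked invariants agree.

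**Step 3: a final mark reveals $\theta$.** A node of number $\rho$ has degree $n-64-8\rho+d$ with $d\in\{3,4,6\}$. Clique nodes have degree at least $n-65$, and final nodes have degree three. Degrees therefore identify the roles of all non-clique nodes.

Mark a final node $z$. This singles out its neighbor $r_{i,0}^{z_i}$. Along the links it then singles out $c_{i,0}^{z_i}$, and then $r_{i,a}^{z_i}$ for every $a$. The gate of block $i$ has a node adjacent to all three nodes $r_{i,a}^{z_i}$ with $a\ne0$ if and only if $z_i+z_i+z_i=0$, that is, $z_i=0$.

By (F2), $\tau_0(G_\theta,z)$ determines $z_1,z_2,z_3$ and hence their sum $\theta$. A type also shows whether the marked node is final, so the full-bag views differ.

**Step 4: the final nodes are the least central.** Let $x$ be final and $v$ non-final. Let $H$ consist of the last $h=n-280$ clique nodes. Every non-final node is adjacent to all nodes of $H$ other than itself. For non-final $w$ and $n\ge320$,
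$$(A^3)_{wx}\le3n\le(h-2)(h-3)\le(A^3)_{wv}.$$
For final $w$,
$$(A^3)_{wx}\le9\le3(h-1)\le(A^3)_{wv}.$$
Since $A$ is nonnegative, $A^\ell e_x\le A^\ell e_v$ holds entrywise for all $\ell\ge3$. Hence
$$(A^\ell)_{xx}\le(A^\ell)_{xv}=(A^\ell)_{vx}\le(A^\ell)_{vv}\qquad(\ell\ge3).$$
The diagonal entries agree for $\ell\le1$, and $(A^2)_{xx}=3<(A^2)_{vv}$. So for every $K\ge2$ the lowest-scoring nodes are exactly the four final nodes. With Step 3, this proves (b).

For $T\le n-4$, the set $S_{K,T}$ therefore contains no final node, and by Step 1 it is the same set in both graphs. Step 2 now gives (a). ∎
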